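# From Dudley's Theorem to Sublinear Gate Counts for Unions of Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer sigmoidal multi-layer perceptron (MLP) can be initialized to recognize a union of polytopes, using one half-space gate per facet. We ask how many gates are needed to approximate a union of $R$ convex subsets of $[0,1]^d$ within Hausdorff distance $\varepsilon$. Existing constructions use order $\min\{R\varepsilon^{-(d-1)/2},\varepsilon^{-d}\}$. In the plane we prove that the answer is $\Theta(\min\{R^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$, with no assumption on smoothness or overlap. In dimension $d$, the optimal exponent of $R$ lies between $1-\frac3{d+2}$ and $1-\frac1{d+2}$. Thus the cost is always sublinear in the number of components. Disjoint discs are the worst case in the plane, whereas for $d\ge6$ overlapping sets are polynomially harder than any separated family.

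## 1 Introduction

Universal approximation theorems such as Cybenko's [7] do not say how to build a classifier for a given region. Chu and Kuo [5] supply a geometric recipe: replace each convex component of the target by a polytope, give each facet a steep sigmoid gate, and join the components in a second layer. For a general compact target they first pass to a cover by balls.

For a union of $R$ planar convex sets, the first recipe uses order $R\varepsilon^{-1/2}$ gates. The second, with balls of radius comparable to $\varepsilon$, uses order $\varepsilon^{-2}$. Neither accounts for the way components compete for space. An expensive component must be large, and many large components must hide one another's boundaries. How many gates does the union itself require?

We show that the planar answer is $\Theta(R^{3/4}\varepsilon^{-1/2})$ throughout the range $1\le R\le\varepsilon^{-2}$. At $R=\varepsilon^{-3/2}$, for example, both recipes give $\varepsilon^{-2}$, while the optimum is $\varepsilon^{-13/8}$. The architecture is unchanged, and its second layer still has at most $R$ units.

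In every dimension we prove the upper bound $O(R^{(d+1)/(d+2)}\varepsilon^{-(d-1)/2})$. Packings of balls suggest that the exponent of $R$ should be $(d+1)/(2d)$, which tends to $1/2$. We disprove this for $d\ge6$ and show that the true exponent is $1-\Theta(1/d)$.

**Related work.** For one convex body, the rate $\varepsilon^{-(d-1)/2}$ is due to Dudley [8] and Bronshteyn and Ivanov [4]. It was refined in terms of surface area by Arya, da Fonseca and Mount [2], and in terms of volume by Arya and Mount [3]. The volume bound settles separated families (Remark 2.4), but gives no saving when many large components overlap. We know of no earlier bound of the form $R^{\alpha}\varepsilon^{-(d-1)/2}$ with $\alpha<1$ for arbitrary unions. Work on the exact complexity of unions, such as [1], also counts the faces created by intersections, which cost no gates.

Our upper bounds use Dudley's nets, the nearest-point estimates familiar from Federer [10], and McMullen's argument on inner parallel bodies [12]. The pairing of primal and dual volumes in Lemma 7.1 is in the spirit of [2]. The last logarithm in the plane is removed with an incidence theorem that Cohen, Pohoata and Zakharov [6] proved for Heilbronn's triangle problem.

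Our high-dimensional example borrows digit separation from Ruzsa [15] and the squared-distance argument used for matching vectors [9]. It turns integer non-incidence into Euclidean separation, as Hunter, Pohoata, Verstraete and Zhang do in [11]; see also [14]. Those two papers place one private point on each line. We need many private points, in convex position, on each flat.

Section 2 defines the gate count, and Section 3 collects the geometric tools. Section 4 treats unions of equal balls. Section 5 treats thin planar sets, and Section 6 proves the planar theorem. Section 7 contains the higher-dimensional bounds. Section 8 states what remains open.

## 2 Gate Counts for Sigmoidal MLPs

Throughout, $d\ge2$ and $0<\varepsilon\le\frac12$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$. We write $B(z,w)$ for a closed ball, $\mathcal N_\varepsilon(S)$ for the closed $\varepsilon$-neighborhood of $S$, and $d_H$ for Hausdorff distance. Polytopes are convex, bounded and nonempty.

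Let $P_i=\bigcap_{\ell=1}^{m_i}\{x:\langle u_{i\ell},x\rangle\le h_{i\ell}\}$, $1\le i\le n$, be polytopes, and let $\sigma$ be the logistic function. The network of [5], with its biases shifted by $\delta>0$, is

$$
J_i(x)=\sum_{\ell=1}^{m_i}\sigma\big(\kappa[h_{i\ell}+\delta-\langle u_{i\ell},x\rangle]\big)-m_i+\tfrac12,\qquad \Phi(x)=\sum_{i=1}^n\sigma(\lambda J_i(x)).
$$

**Proposition 2.1 (cf. [5, Section 5]).** *For suitable $\delta,\kappa,\lambda$,*

$$\bigcup_iP_i\subset\{\Phi\ge\tfrac12\}\subset\bigcup_i\mathcal N_\varepsilon(P_i).$$

*Proof.* Choose $\delta$ so that raising every $h_{i\ell}$ by $2\delta$ keeps each $P_i$ inside $\mathcal N_\varepsilon(P_i)$. Choose $\kappa,\lambda$ with $\sigma(-\kappa\delta)\le1/(4\max m_i)$ and $\sigma(-\lambda/4)\le1/(4n)$. Then $J_i\ge\frac14$ on $P_i$, and $J_i\le-\frac14$ outside $\mathcal N_\varepsilon(P_i)$. Both inclusions follow. ∎

**Definition 2.2 (Gate count).** Let $G(C,\varepsilon)$ be the least value of $\sum_i m_i$ over all finite families of polytopes with $d_H(\bigcup_iP_i,C)\le\varepsilon$. Let $G_d(R,\varepsilon)$ be its maximum over unions $C$ of at most $R$ compact convex subsets of $[0,1]^d$. Let $\alpha_d$ be the infimum of those $\alpha$ for which $G_d(R,\varepsilon)/(R^\alpha\varepsilon^{-(d-1)/2})$ is bounded over all $R$ and $\varepsilon$.

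In tropical terms, $G$ counts the affine terms of the classifier $\max_i\min_\ell(h_{i\ell}-\langle u_{i\ell},x\rangle)\ge0$.

**Theorem 2.3 (Dudley [8]; Arya and Mount [3, Theorem 1]).** *Let $K\subset\mathbb R^d$ be compact and convex.*

*(a) If $\operatorname{diam}K=O(1)$, some polytope $P$ with $O(\varepsilon^{-(d-1)/2})$ facets satisfies $K\subset P\subset\mathcal N_\varepsilon(K)$.*

*(b) If $K$ has width at least $\varepsilon$ in every direction, some polytope with $O(\operatorname{vol}(K)^{(d-1)/(2d)}\varepsilon^{-(d-1)/2})$ facets lies within Hausdorff distance $\varepsilon$ of $K$.*

Part (a) and a cover by grid cubes give the baseline

$$G_d(R,\varepsilon)\lesssim\min\{R\varepsilon^{-(d-1)/2},\varepsilon^{-d}\}.\tag{2.1}$$

**Remark 2.4 (Separated families).** Call $C_1,\dots,C_R$ *separated* if the sets $\mathcal N_{\varepsilon/2}(C_r)$ are disjoint. Their volumes then sum to $O(1)$. Part (b) and Hölder's inequality give $G(\bigcup_r C_r,\varepsilon)\lesssim R^{(d+1)/(2d)}\varepsilon^{-(d-1)/2}$.

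## 3 Convex and Incidence Geometry

**Definition 3.1 (Cells).** Given a family of compact convex sets, an *$\varepsilon$-cell* is a polytope with $O(1)$ vertices that lies in the $O(\varepsilon)$-neighborhood of a single member.

A cover of the union by $N$ cells gives an approximation with $O(N)$ gates and error $O(\varepsilon)$. Starting with a fixed fraction of $\varepsilon$ reduces the error to $\varepsilon$; we do this without further comment.

**Definition 3.2 (Opening).** For a compact convex set $K$, put

$$K_{-w}=\{z:B(z,w)\subset K\},\qquad K^w=K_{-w}+B(0,w).$$

Both sets are compact and convex, possibly empty. The *opening* $K^w$ is the union of the balls of radius $w$ inside $K$.

We will cover all the openings together, at a cost independent of $R$, and then cover what remains. Two known results are needed for the second task.

**Theorem 3.3 (Cohen, Pohoata and Zakharov [6, Theorem 1.1]).** *For each $\gamma>0$ and all sufficiently small $\delta$, the following holds. If $p_1,\dots,p_n\in[0,1]^2$ lie on lines $\ell_1,\dots,\ell_n$ respectively, and $\operatorname{dist}(p_j,\ell_i)>\delta$ whenever $i\ne j$, then $n<\delta^{-3/2-\gamma}$.*

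**Theorem 3.4 (Universal barrier [13, Chapter 2]).** *The interior of every convex body $K\subset\mathbb R^d$ carries a smooth function $\Psi$ with positive definite Hessian such that, writing $\|h\|_x^2=\langle\nabla^2\Psi(x)h,h\rangle$:*

*(a) if $\|y-x\|_x=r<1$, then $y\in\operatorname{int}K$ and $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$ for all $h$;*

*(b) $\langle\nabla\Psi(x),y-x\rangle\le\vartheta$ for all $y\in K$, where $\vartheta$ depends only on $d$.*

## 4 A Warm-up: Unions of Equal Balls

**Lemma 4.1.** *Let $\varepsilon\le w\le2$, and let $Z\subset[-1,2]^d$ be compact. The union of the balls $B(z,w)$, $z\in Z$, is covered by $O(w^{-(d+1)/2}\varepsilon^{-(d-1)/2})$ $\varepsilon$-cells.*

*Proof.* Cover $Z$ by $O(w^{-d})$ balls of radius $w/2$. After a translation, it suffices to treat $Z\subset B(0,w/2)$ with $O((w/\varepsilon)^{(d-1)/2})$ cells. Every ball of the family now contains $0$.

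**Step 1: a small net.** Consider the pairs $(x,z)$ with $z\in Z$ and $|x-z|=\operatorname{dist}(x,Z)=w$. Any two satisfy

$$(|x-z'|^2-w^2)+(|x'-z|^2-w^2)=2\langle x-x',z-z'\rangle,\tag{4.1}$$

and both terms on the left are nonnegative. Put $s=\sqrt{w\varepsilon}$, and choose a maximal $s$-separated set of pairs $(x_i,z_i)\in\mathbb R^{2d}$, $1\le i\le n$.

For $\tau\in[\frac13,\frac23]$, let $y_i(\tau)=\tau x_i+(1-\tau)z_i$. Since the inner product in (4.1) is nonnegative, these points are $s/3$-separated for each fixed $\tau$. Also $\operatorname{dist}(y_i(\tau),Z)=\tau w$. Letting $\tau$ advance in steps of $s/(3w)$ therefore produces at least $nw/s$ points of $B(0,2w)$ that are $s/3$-separated. Hence $n\lesssim(w/s)^{d-1}$.

**Step 2: the cells.** Every boundary point $x$ of the union belongs to a pair $(x,z)$, which lies within $s$ of some $(x_i,z_i)$. By (4.1), $w^2\le|x-z_i|^2\le w^2+s^2$. With $u_i=(x_i-z_i)/w$, this gives $|\langle x-x_i,u_i\rangle|\le\varepsilon/2$.

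Thus $x$ lies in a box $Q_i$ centered at $x_i$, with half-side $\varepsilon$ along $u_i$ and $s$ in the other directions. This box is contained in $B(z_i,w+d\varepsilon)$. Every point of the union lies on a segment from $0$ to a boundary point, so the cells $\operatorname{conv}(\{0\}\cup Q_i)$ cover it. ∎

## 5 Thin Planar Sets and Their Unions

In this section $k\ge1$ and $t=k^{-2}$. All sets lie in an axis-parallel square of area $R$. We show that $R$ convex sets of width at most $\frac12$ can be covered by $O(Rk)$ $t$-cells, however long the sets are.

**Definition 5.1 (Blades).** A *blade* is a set

$$\{(x,y):x\in I,\ l(x)\le y\le l(x)+f(x)\},$$

where $I$ is a compact interval, $l$ is affine with $|l'|\le2$, and $f:I\to[0,1]$ is continuous and concave.

Let $\Delta(x)$ be the distance from $x$ to the endpoints of $I$. Concavity gives, for both one-sided derivatives,

$$|f'(x)|\le f(x)/\Delta(x).\tag{5.1}$$

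Over an interval of length $L$ on which $|f'|\le\theta$, a blade is covered by

$$O(1+k\sqrt{L\theta})\tag{5.2}$$

$t$-cells. To see this, take $n=\lceil k\sqrt{L\theta}\rceil$ and cut the interval into $O(n)$ pieces of length at most $L/n$, inside which $f'$ varies by at most $2\theta/n$. One trapezoid covers each piece.

Applied at each dyadic value of $\Delta$, these estimates cost $O(k)$ cells per scale and so lose a logarithm. The next lemma obtains a saving by covering different blades together.

**Lemma 5.2 (Nearly straight blades).** *Let $0<\rho\le1$ and $R^{-1/2}\le\theta\le1$. Any $R$ blades with $f_r\ge\rho$ and $|f_r'|\le\theta$ can be covered by $O\big(R\rho^{-2}(\theta^{-1}+k\sqrt\theta)\big)$ $t$-cells.*

*Proof.* Put $M=R\rho^{-2}$ and $\eta=\rho/100$. We may assume that each $f_r$ is piecewise linear: interpolate it within $t$, and enlarge the final cells vertically by $t$. By (5.2), we may also trim each $I_r$ to a union of intervals of the grid $\eta\mathbb Z$, at a total cost of $O(R(1+k\sqrt\theta))$. Write $F_r=l_r+f_r$, so that $|F_r'|\le3$.

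Call $(x,y)$ *exposed* if no $r$ satisfies $x\in\operatorname{int}I_r$ and $y<F_r(x)\le y+\rho/2$. At an exposed point, consider the graphs $F_r$ through it with $x\in\operatorname{int}I_r$, if there are any. Let $p_-$ be their least left slope and $p_+$ their greatest right slope. If $p_-<p_+$, call the point a *valley* of *size* $p_+-p_-$. There are finitely many valleys, all of size at most $6$.

**Step 1: for $\theta\le\beta\le6$, the valleys of size at most $\beta$ have total size $O(M\beta)$.**

Fix $p\in(-3,3)$ that is not a slope of any $F_r$. Let $n(p)$ count the valleys of size at most $\beta$ with $p_-<p<p_+$. The concave function $H_r(x)=F_r(x)-px$ has a unique maximizer $x_r\in I_r$. If $F_r$ realizes $p_-$ or $p_+$ at one of the counted valleys, then

$$|l_r'-p|\le2\beta,\qquad |H_r'|\le3\beta\ \text{ on }I_r.\tag{5.3}$$

Tile the plane by parallelograms on which $x$ and $y-px$ range over intervals of lengths $\eta/\beta$ and $\eta$, respectively. Since $\beta\sqrt R\ge1$, only $O(M\beta)$ tiles meet the square.

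Take two counted valleys $(x,y)$ and $(x',y')$ in one tile. Exposure forces $x\ne x'$, say $x<x'$. Put $h=y-px$ and $h'=y'-px'$. Let $F_r$ realize $p_+$ at the first valley, and let $F_{r'}$ realize $p_-$ at the second. Then $x_r>x$ and $x_{r'}<x'$.

We claim that $x_r$ or $x_{r'}$ lies in $[x,x']$. Otherwise $[x,x']$ is interior to both domains, and on it $H_r$ increases and $H_{r'}$ decreases. By (5.3), $H_r(x')\le h'+4\eta$. The second valley is exposed, so in fact $H_r(x')\le h'$, and hence $h<h'$. The symmetric argument gives $h'<h$, a contradiction.

Charge each pair of consecutive counted valleys in a tile to such a maximizer. By (5.3), the corresponding point of the graph is within vertical distance $3\eta$ of the tile. Each maximizer is therefore charged by $O(1)$ tiles, at most twice by each. Consequently

$$n(p)\lesssim M\beta+\#\{r:|l_r'-p|\le2\beta\}.$$

Integrating in $p$ proves the assertion.

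Call a valley *small* if its size is at most $\theta$, and *large* otherwise. The choices $\beta=\theta$ and $\beta=6$ show that the small valleys have total size $O(M\theta)$, and that there are $O(M/\theta)$ large valleys.

**Step 2: reduction to upper envelopes.** Take as cells the $R$ parallelograms $\{x\in I_r,\ l_r\le y\le l_r+\rho\}$, together with all squares of the $\eta$-grid that lie in a blade. This uses $O(M)$ cells. Any uncovered point of blade $r$ lies in a grid square $Q=J\times[y_0,y_0+\eta]$, with $J\subset I_r$, that meets the graph of $F_r$ and lies in no blade.

Fix such a square. Among the graphs defined over $J$, discard those lying entirely above $Q$, and let $g_Q$ be the maximum of the rest. Then $|g_Q-y_0|\le4\eta$, and it remains to cover the part of $Q$ below $g_Q$.

No discarded graph $F_r$ comes within vertical distance $\rho/2$ of $g_Q$. If one did, we would have $l_r\le F_r-\rho<y_0$ throughout $J$, so $Q$ would lie in that blade. Hence, over the interior of $J$, the graph of $g_Q$ is exposed, and every upward jump of $g_Q'$ is a valley of the same size.

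**Step 3: covering the envelopes.** Define a measure $\nu_Q$ on $\operatorname{int}J$ as follows. Each small valley on $g_Q$ contributes its size. Each breakpoint $(x,F_r(x))$ with $|F_r(x)-y_0|\le7\eta$ contributes the drop of $F_r'$ there.

A valley or breakpoint contributes to $O(1)$ squares, and each $F_r'$ drops by at most $2\theta$ in total. Thus the measures $\nu_Q$ have total mass $O(M\theta)$.

Put $s=1/(k\sqrt\theta)$. Cut each $J$ at the large valleys on $g_Q$, and then into open intervals of length at most $s$ and $\nu_Q$-mass at most $t/s$. Over all squares, the number of intervals is

$$O(M/\theta+M/s+M\theta s/t)=O\big(M(\theta^{-1}+k\sqrt\theta)\big).$$

On one such interval, choose $F_r$ that coincides with $g_Q$ just to the right of the left endpoint, and let $T$ be their common affine piece there. The mass bound gives $g_Q\le T+t$ and $F_r\ge T-t$ on the whole interval. Also $l_r<y_0$. The closed trapezoid between $l_r$ and $T+t$ is therefore a $t$-cell covering the required part of $Q$. ∎

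This saving does not suffice at arbitrarily large scales. There we use incidences.

**Lemma 5.3 (Far from the endpoints).** *For any family of blades in the square, the parts where $\Delta\ge k^{12}$ can be covered by $O(Rk)$ $t$-cells.*

*Proof.* If these parts are nonempty, then $k^{12}\le\sqrt R$. Cover the square by $O(Rk^{-20})$ axis-parallel squares $Q$ of side $k^{10}$. In one such $Q$, choose a maximal $t$-separated subset $\{p_i\}$ of the parts to be covered. It has $O(k^{24})$ points. Let $\ell_i$ be the line through $p_i$ parallel to the base $l$ of a blade in which $p_i$ has $\Delta\ge k^{12}$.

If $\Delta(x)\ge k^{12}$ and $|x'-x|\le k^{10}$, concavity gives $f(x')\ge f(x)-t$. Hence $Q\cap\mathcal N_{2t}(\ell_i)$ is a $t$-cell.

Say that $i$ *dominates* $j$ if $\operatorname{dist}(p_j,\ell_i)\le t$. Apply Theorem 3.3 with $\delta=k^{-12}$ and $\gamma=\frac16$. It shows that a set of indices in which none dominates another has size at most some $A\asymp k^{20}$; for bounded $k$ this is trivial.

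By Turán's theorem, every set $S$ of indices contains at least $\frac12|S|(|S|/A-1)$ pairs of distinct indices in which one dominates the other. Some index therefore dominates at least $|S|/(2A)$ members of $S$, counting itself. Greedy selection gives $O(A\log(2k))=O(k^{21})$ indices that dominate all the others. Their cells cover the required set in $Q$. Summing over $Q$ proves the lemma. ∎

**Proposition 5.4.** *Any $R$ compact convex sets of width at most $\frac12$ in the square can be covered by $O(Rk)$ $t$-cells.*

*Proof.* A convex set of diameter $O(1)$ needs $O(k)$ cells, by Theorem 2.3(a) and triangulation.

After possibly exchanging the axes, each given set lies in a strip of slope at most $1$ in absolute value and vertical thickness less than $1$. If its horizontal extent is at most $1$, its diameter is $O(1)$. Otherwise a chord from a leftmost to a rightmost point divides it into a blade and a reflected blade. Treating the four orientations separately, we may assume that all the sets are blades.

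The parts with $\Delta\le1$ consist of $O(R)$ convex sets of diameter $O(1)$. Lemma 5.3 handles $\Delta\ge k^{12}$. For each power of two $L\in[1,k^{12}]$, consider the parts with $L\le\Delta\le2L$. These lie over at most two intervals per blade, each of length at most $L$, and they are empty unless $L\le\sqrt R$. Put

$$\mu=\min\{L,\sqrt k\},\qquad\rho=\mu^{-1/8}.$$

Where $f<\rho$, (5.1) gives $|f'|\le\rho/L$. This happens on $O(1)$ intervals per blade, so (5.2) bounds the total cost by $O(Rk\mu^{-1/16})$.

Where $f\ge\rho$, we have $|f'|\le1/\mu$. Applying Lemma 5.2 to the left and right intervals separately gives the cost

$$O\big(R\mu^{1/4}(\mu+k\mu^{-1/2})\big)=O(Rk\mu^{-1/4}).$$

Finally, $\sum_L\mu^{-1/16}\lesssim1+k^{-1/32}\log(2k)\lesssim1$. ∎

## 6 General Planar Unions

We now reduce an arbitrary convex set to its opening and a few thin pieces.

**Lemma 6.1.** *Let $K\subset\mathbb R^2$ be compact and convex, let $w\ge\varepsilon$, and put $k=\sqrt{w/\varepsilon}$. Then $K$ is covered by $\mathcal N_\varepsilon(K^w)$, $O(k)$ $\varepsilon$-cells, and at most three compact convex subsets of $K$ of width at most $3w$.*

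*Proof.* The width of a planar convex set is at most three times its inradius, so we may assume $K_{-w}\ne\emptyset$.

For $x\in K\setminus K^w$, let $z$ be its nearest point in $K_{-w}$, and put $u=(x-z)/|x-z|$. Let $T$ be the closed set of unit vectors $v$ with $z+wv\in\partial K$. Each such $v$ is an outer normal to $K$ at $z+wv$, and to $K_{-w}$ at $z$. Since $|x-z|>w$, we have $u\notin T$.

The component $\Gamma$ of $\mathbb S^1\setminus T$ containing $u$ has length $\phi\le\pi$. Otherwise it contains a closed half-circle $\{v:\langle v,e\rangle\ge0\}$ with $\langle u,e\rangle>0$. By compactness, $B(z,w)$ could then move slightly in direction $e$ inside $K$, bringing its center closer to $x$.

Thus $x$ belongs to the convex *corner* $K\cap(z+\operatorname{cone}\overline\Gamma)$. The normal cone of $K_{-w}$ at $z$ contains $u$ and both endpoints of $\Gamma$, so its interior contains $\Gamma$. Distinct corners therefore have disjoint arcs, and their angles sum to at most $2\pi$.

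Each corner lies in the region bounded by two radii of $B(z,w)$ and the tangent lines at their ends. Its width is therefore at most $2w$. At most three corners have $\phi>\pi/2$, and these are the exceptional subsets.

Any other corner lies within $w(\sec(\phi/2)-1)\le w\phi^2$ of $B(z,w)$. If $\phi\le1/k$, it lies in $\mathcal N_\varepsilon(K^w)$. Otherwise its outer boundary, which has length $O(w\phi)$ and turns through $\phi$, can be cut into $O(k\phi)$ arcs of length at most $w/k$ and turning at most $1/k$. Each arc lies in a rectangle of height $\varepsilon$ over its chord. The convex hulls of these rectangles with $z$ are cells covering the corner. Summing over the corners gives $O(k)$ cells. ∎

**Theorem 6.2 (Optimal planar gate count).** *For all $R\ge1$,*

$$G_2(R,\varepsilon)\asymp\min\{R^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\}.$$

*Moreover, if $R\le\varepsilon^{-2}$ and $C_1,\dots,C_R\subset[0,1]^2$ are compact and convex, their union is covered by at most $R$ convex polygons $P_r\subset\mathcal N_\varepsilon(C_r)$ with $O(R^{3/4}\varepsilon^{-1/2})$ sides in total.*

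*Proof.* By (2.1) and monotonicity in $R$, it suffices to treat $R\le\varepsilon^{-2}$.

**Step 1: upper bound.** Put $w=R^{-1/2}\ge\varepsilon$ and $k=\sqrt{w/\varepsilon}$, so that

$$w^{-3/2}\varepsilon^{-1/2}=Rk=R^{3/4}\varepsilon^{-1/2}.$$

Lemma 4.1, with centers $\bigcup_r(C_r)_{-w}$ and radius $w+\varepsilon$, covers all the sets $\mathcal N_\varepsilon(C_r^w)$ by $O(Rk)$ cells. By Lemma 6.1, another $O(Rk)$ cells leave at most $3R$ convex sets of width at most $3w$, each inside some $C_r$. After scaling by $1/(6w)$, Proposition 5.4 applies with $3R$ in place of $R$. It covers these sets by $O(Rk)$ cells as well.

Assign each cell to a component whose neighborhood contains it, and let $P_r$ be the convex hull of the cells assigned to $C_r$. Taking hulls creates no new vertices, and neighborhoods of convex sets are convex. This gives the required polygons.

**Step 2: lower bound.** Let $n=\max\{1,\lfloor\sqrt R/8\rfloor\}$. Place discs of radius $a=1/(4n)$ at the centers of the $n^2$ squares of side $1/n$. Distinct discs are at least $4\varepsilon$ apart.

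In an $\varepsilon$-approximation, each polygon lies in the $\varepsilon$-neighborhood of exactly one disc. The convex hull of the polygons belonging to a disc is within Hausdorff distance $\varepsilon$ of that disc. Center the disc at $0$. For every unit vector $u$, some vertex $v$ satisfies $\langle v,u\rangle\ge a-\varepsilon$. Since $|v|\le a+\varepsilon$, one vertex serves an arc of directions of length $O(\sqrt{\varepsilon/a})$.

A polygon cut out by $m$ half-planes has at most $m$ vertices. The total number of gates is therefore $\gtrsim n^2\sqrt{a/\varepsilon}\asymp R^{3/4}\varepsilon^{-1/2}$. ∎

**Network size.** With Proposition 2.1, we obtain a sigmoidal MLP with $O(R^{3/4}\varepsilon^{-1/2})$ first-layer units and at most $R$ second-layer units. For $C=\bigcup_rC_r$, it classifies correctly every point outside $\mathcal N_\varepsilon(C)\setminus C$.

The following notion gives lower bounds that do not depend on the architecture.

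**Definition 6.3 (Independent classes).** Disjoint finite sets $E_1,\dots,E_R$, with union $E$, are *$\gamma$-independent* if

$$\operatorname{dist}\big(p,\operatorname{conv}(E_r\setminus\{p\})\big)\ge\gamma\qquad\text{for all }p\in E\text{ and all }r.$$

In that case the unions $C_S=\bigcup_r\operatorname{conv}(S\cap E_r)$, for nonempty $S\subset E$, have pairwise Hausdorff distance at least $\gamma$.

**Corollary 6.4 (Metric entropy).** *For small $\varepsilon$ and $R\le\varepsilon^{-2}$, let $H$ be the number of bits needed to describe every union of $R$ compact convex subsets of $[0,1]^2$ within Hausdorff distance $\varepsilon$. Then*

$$R^{3/4}\varepsilon^{-1/2}\lesssim H\lesssim R^{3/4}\varepsilon^{-1/2}\log(1/\varepsilon).$$

*Proof.* For the upper bound, round the vertices in Theorem 6.2 to a grid. For the lower bound, take a maximal $3\sqrt{a\varepsilon}$-separated set on each circle from Step 2. For two points $p,p'$ of one circle, $p'$ lies at distance $|p-p'|^2/(2a)$ from the tangent at $p$. These classes are therefore $3\varepsilon$-independent. They have $N\asymp R^{3/4}\varepsilon^{-1/2}$ points, and the $2^N-1$ sets $C_S$ need different descriptions. ∎

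Thus no architecture with $O(\log(1/\varepsilon))$ bits per parameter can improve the worst-case parameter count by more than a logarithm.

## 7 Beyond the Plane: The Cost of Overlap

### A sublinear upper bound

For $d\ge3$, what remains outside the openings can be covered one body at a time.

**Lemma 7.1.** *Let $d\ge3$, let $K\subset[-1,2]^d$ be a convex body, and let $\varepsilon\le w\le1$. The set*

$$X_\varepsilon=\{x\in K\setminus K^w:\operatorname{dist}(x,\partial K)\ge\varepsilon\}$$

*is covered by $O(w^{1/2}\varepsilon^{-(d-1)/2})$ simplices contained in $K$.*

*Proof.* Take $\Psi$ from Theorem 3.4. Put $D(x,r)=\{y:\|y-x\|_x\le r\}$ and $\eta=1/(10d)$.

**Step 1: reduction to an integral.** Choose a maximal family of disjoint ellipsoids $D(x_i,\eta)$ with $x_i\in X_\varepsilon$. By Theorem 3.4(a), the ellipsoids $D(x_i,3\eta)$ cover $X_\varepsilon$. Each lies in a simplex contained in $D(x_i,3d\eta)\subset K$.

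Distance to $\partial K$ is concave on $K$, so it is at least $\varepsilon/2$ on $D(x_i,\eta)$. Since $K^w$ is convex and misses $x_i$, at least half of this ellipsoid lies in $X_{\varepsilon/2}$. By Theorem 3.4(a), the integral of $\sqrt{\det\nabla^2\Psi}$ over that half is $\gtrsim1$. The number of simplices is therefore

$$\lesssim\int_{X_{\varepsilon/2}}\sqrt{\det\nabla^2\Psi}.\tag{7.1}$$

**Step 2: a volume estimate.** By John's theorem, we may choose orthonormal coordinates with $E\subset K\subset dE$, where $E$ is a centered ellipsoid with semi-axes $1\gtrsim a_1\ge\dots\ge a_d$. We claim that, for $0<\tau\le1$,

$$\operatorname{vol}\big((K\setminus K^w)\setminus(1-\tau)K\big)\lesssim\tau w\,a_1\cdots a_{d-1}.\tag{7.2}$$

If $w\ge a_d$, this follows from the bound $d\tau\operatorname{vol}K$. Otherwise $K_{-w}\supset(1-w/a_d)K$. Let $\Sigma=\partial K\cap K^w$. Each $x\in\Sigma$ has the form $z+wu$, where $u$ is an outer unit normal both to $K$ at $x$ and to $K_{-w}$ at $z$.

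The map $x\mapsto z$ is the nearest-point projection onto $K_{-w}$. It is $1$-Lipschitz, it maps $\Sigma$ onto $\partial K_{-w}$, and $\langle x,u\rangle\ge\langle z,u\rangle$. Hence the cone from $0$ over $\Sigma$ has volume

$$\frac1d\int_\Sigma\langle x,u\rangle\,d\mathcal H^{d-1}\ge\operatorname{vol}K_{-w}\ge(1-dw/a_d)\operatorname{vol}K.$$

This cone lies in $K^w$. The complementary cone has volume $O(w\,a_1\cdots a_{d-1})$, and at most a fraction $d\tau$ of it lies outside $(1-\tau)K$. This proves (7.2).

**Step 3: summing over shells.** For $\tau=1,\frac12,\frac14,\dots$, let $S_\tau$ be the part of $X_{\varepsilon/2}$ in $(1-\tau/2)K\setminus(1-\tau)K$. For $x\in S_\tau$, both $x+\frac\tau2E$ and $B(x,\varepsilon/2)$ lie in $K$. Theorem 3.4(b) gives

$$|\partial_i\Psi(x)|\lesssim\min\{(\tau a_i)^{-1},\varepsilon^{-1}\}.$$

Since $\nabla\Psi$ is injective, Cauchy–Schwarz and (7.2) yield

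$$\int_{S_\tau}\sqrt{\det\nabla^2\Psi}\le\sqrt{\operatorname{vol}S_\tau\cdot\operatorname{vol}\nabla\Psi(S_\tau)}\lesssim\sqrt{\frac{\tau w}{\varepsilon}}\ \max\{\tau,\varepsilon\}^{-(d-1)/2}.$$

For $d\ge3$, these terms decrease geometrically on both sides of $\tau=\varepsilon$. Their sum is $O(w^{1/2}\varepsilon^{-(d-1)/2})$, which bounds (7.1). ∎

**Theorem 7.2.** *For every $d\ge2$ and $R\ge1$,*

$$G_d(R,\varepsilon)\lesssim R^{(d+1)/(d+2)}\varepsilon^{-(d-1)/2}.$$

*The approximating polytopes can be chosen to cover the target.*

*Proof.* The planar case was proved in Section 6, so let $d\ge3$. Put $w=R^{-2/(d+2)}$. If $w<\varepsilon$, the stated bound exceeds $\varepsilon^{-d}$, and grid cubes suffice.

Otherwise put $K_r=\mathcal N_\varepsilon(C_r)$. Cover $\bigcup_rK_r^w$ by Lemma 4.1, and each $C_r\setminus K_r^w$ by Lemma 7.1. The number of cells is

$$O\big((w^{-(d+1)/2}+Rw^{1/2})\varepsilon^{-(d-1)/2}\big).$$

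Both $w^{-(d+1)/2}$ and $Rw^{1/2}$ equal $R^{(d+1)/(d+2)}$. ∎

### Unions that are harder than packings

**Lemma 7.3.** *If $[0,1]^d$ contains $R$ classes that are $3\varepsilon$-independent and have $N$ points in total, then $G_d(R,\varepsilon)\gtrsim N/\log(2N)$.*

*Proof.* If $d_H(V,C_S)\le\varepsilon$, then $V$ meets $B(p,\varepsilon)$ exactly for those $p\in E$ that lie in $S$. So unions with $m=G_d(R,\varepsilon)$ gates realize at least $2^N-1$ intersection patterns on these balls.

By repeating half-spaces, assume that exactly $m$ are used. There are at most $2^m$ ways to group them into consecutive blocks defining polytopes. By Helly's theorem, the pattern is then determined by which sets of at most $d+1$ half-spaces have a common point in each ball. By quantifier elimination, each such condition depends on the signs of $O(1)$ polynomials of degree $O(1)$ in the $m(d+1)$ coefficients.

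Warren's bound [16] states that $s$ polynomials of degree at most $D$ in $v$ variables have $(O(sD))^v$ sign patterns. Hence $2^N-1\le(2Nm)^{O(m)}$, which proves the lemma. ∎

**Proposition 7.4 (Lattice construction).** *For every integer $c$ with $1\le c\le d-2$,*

$$G_d(R,\varepsilon)\gtrsim\frac{\min\{R,\varepsilon^{-c(d+2)/(2c+4)}\}\ \varepsilon^{-(d-1-c)/2}}{\log(1/\varepsilon)}.$$

*Proof.* Each class will be a lattice paraboloid inside a flat of codimension $c$. The flats may cross, but a congruence keeps each flat away from the points of all other classes.

**Step 1: the points.** Put $j=d-1-c$. For an integer $g\ge2$, set

$$b=4jg,\qquad q=b^{c+1},\qquad Y=bq.$$

A class is indexed by a pair $(a,h)$. Here $a=(a_0,\dots,a_{c-1})$ has entries $a_i\in\{0,\dots,g-1\}^j$, and $h=(h_0,\dots,h_{c-1})$ has entries in $\{0,\dots,bY-1\}$. Put $\bar a=\sum_ib^ia_i$, and define an affine map $T^{a,h}:\mathbb R^j\to\mathbb R^c$ by

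$$T_i^{a,h}(x)=2\Big\langle a_i,\ x-\sum_{l>i}b^la_l\Big\rangle-b^i|a_i|^2+qh_i.$$

The class consists of the $Y^j$ points

$$\big(bx,\ T^{a,h}(x),\ |y|^2\big)\in\mathbb Z^j\times\mathbb Z^c\times\mathbb Z,\qquad x=\bar a+qy,\quad y\in\{0,\dots,Y-1\}^j.$$

All coordinates are $O(Y^2)$. The number of classes is $g^{cj}(bY)^c\asymp b^{c(d+2)}$. Write $(X,z,\zeta)$ for the three blocks of coordinates.

**Step 2: separation within a class.** Fix $y_0$. The affine function

$$\zeta-2\langle y_0,(X/b-\bar a)/q\rangle+|y_0|^2$$

has gradient of length $O(1)$, because $Y=bq$. At the point indexed by $y$, its value is $|y-y_0|^2$. The point indexed by $y_0$ is therefore at distance $\gtrsim1$ from the convex hull of the other points in its class.

**Step 3: separation between classes.** Each function $z_i-T_i^{a,h}(X/b)$ vanishes on class $(a,h)$ and has gradient of length at most $2$. At a point of a different class $(a',h')$, with parameters $x',y'$, its value is the integer

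$$T_i^{a',h'}(x')-T_i^{a,h}(x').\tag{7.3}$$

It suffices to show that this integer is nonzero for some $i$. If $a=a'$, choose $i$ with $h_i\ne h_i'$.

Otherwise let $i$ be the largest index with $v=a_i'-a_i\ne0$. Put $e=\sum_{l<i}b^la_l'$, so that $|e|\le b^i/4$. Since

$$x'-\sum_{l>i}b^la_l=qy'+b^ia_i'+e,$$

the integer (7.3) is congruent modulo $q$ to $b^i|v|^2+2\langle v,e\rangle$. As $1\le|v|^2\le jg^2$, we have

$$0<\tfrac12b^i|v|^2\le b^i|v|^2+2\langle v,e\rangle\le\tfrac32b^{c-1}jg^2<q.$$

Thus (7.3) is nonzero.

**Step 4: rescaling.** After scaling into the unit cube, the classes are $\gamma_dY^{-2}$-independent for some constant $\gamma_d>0$. For small $\varepsilon$, choose the largest $g$ with $\gamma_dY^{-2}\ge3\varepsilon$. Then $b\asymp\varepsilon^{-1/(2c+4)}$. There are $\asymp\varepsilon^{-c(d+2)/(2c+4)}$ classes, each with $\asymp\varepsilon^{-j/2}$ points.

Keep $R$ of them, or all of them if there are fewer, and apply Lemma 7.3. For $\varepsilon$ bounded away from zero, the proposition is trivial. ∎

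**Theorem 7.5 (Dependence on dimension).** *For every $d\ge3$,*

$$\max\Big\{\frac{d+1}{2d},\ 1-\frac3{d+2}\Big\}\le\alpha_d\le1-\frac1{d+2}.$$

*In particular, $\alpha_d>(d+1)/(2d)$ for $d\ge6$. Moreover, for all $R$ and $\varepsilon$,*

$$G_d(R,\varepsilon)\gtrsim\varepsilon^{2\sqrt d}\min\{R\varepsilon^{-(d-1)/2},\varepsilon^{-d}\}.\tag{7.4}$$

*Proof.* The upper bound is Theorem 7.2. A set of $R\asymp\varepsilon^{-d}$ points at mutual distance at least $3\varepsilon$ needs $R$ polytopes. This gives $\alpha_d\ge(d+1)/(2d)$.

Taking $c=1$ and $R\asymp\varepsilon^{-(d+2)/6}$ in Proposition 7.4 gives

$$G_d(R,\varepsilon)\gtrsim R^{1-3/(d+2)}\varepsilon^{-(d-1)/2}/\log(2R).$$

The exponent $1-3/(d+2)$ exceeds $(d+1)/(2d)$ exactly when $d^2-5d-2>0$, that is, when $d\ge6$.

Finally, take $c=\lfloor\sqrt d\rfloor\le d-2$. Apart from the logarithm, the two terms in Proposition 7.4 differ from the two terms in (2.1) by the factors

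$$\varepsilon^{c/2}\qquad\text{and}\qquad\varepsilon^{(c-1)/2+(d+2)/(c+2)}.$$

Since $d\le c^2+2c$, both exponents are strictly less than $2c\le2\sqrt d$. The slack absorbs the logarithm and proves (7.4). ∎

**Remark 7.6.** For $d\ge6$, the bound for separated families in Remark 2.4 fails for general unions by a power of $R$. As $d$ grows, (7.4) shows that the baseline (2.1), whose exponent in $1/\varepsilon$ is of order $d$, can be improved by at most $2\sqrt d$ in that exponent.

## 8 Conclusions

In every fixed dimension, the gate count of a union of convex sets is sublinear in the number of components. In the plane its exact order is $\min\{R^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\}$, and overlap does not make the worst case harder. In high dimension, overlap raises the optimal exponent of $R$ from nearly $1/2$ to nearly $1$.

**Limitations.** For $d\ge3$ we determine $1-\alpha_d$ only within a factor of three. The lower bounds on $G_d$ concern networks compiled from polytopes; for other planar architectures we prove only the finite-precision bound following Corollary 6.4. We do not optimize constants, sharpness parameters or construction time.

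**Future work.** The first open exponent satisfies $2/3\le\alpha_3\le4/5$. We do not know whether separated families are extremal in dimensions three, four and five. It also remains to decide whether the logarithm in Corollary 6.4 can be removed.
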